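# Restricted likelihood for space-time mixtures of Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian location-scale mixtures are widely used for spatial extremes. With independent replicates, ratios of spatial differences remove the latent location and scale and have an explicit likelihood. We treat the case of temporal dependence, for uncensored data on the scale of the model, at $m$ sites and $n$ times, with arbitrary latent processes.

The likelihood of the ratios becomes NP-hard to approximate in the worst case. Keeping one more sign at each time gives a log-concave integral. For $m>50$, an integration-free formula approximates the resulting log-likelihood within $2n/(m-1)$, for every covariance and every dataset.

Relative to Gaussian differences with unknown deterministic scales, this likelihood loses at most a fraction $4\kappa/(m-2)$ of the information, where $\kappa$ measures temporal dependence. The bound needs neither stationarity nor mixing, and the threshold $\kappa\asymp m$ is sharp in the worst case. For separable covariances we determine the order of the loss, up to a remainder that is exponentially small for large $m$.

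Under regularity conditions on a Gaussian family, the maximum restricted likelihood estimator is asymptotically normal and locally minimax when $\kappa\log(2n)=o(m)$. So is its integration-free version, if also $n\kappa=o(m^2)$ and the information is at least of order $n$.

## 1. Introduction

Shifting or rescaling a Gaussian process by a random variable changes its joint tails and preserves much of its structure. Such mixtures are now standard models for spatial extremes (Huser et al., 2017; Krupskii et al., 2018). Dell'Oro, Gaetan and Opitz (2026) showed that their Gaussian component can be fitted separately. In the spirit of restricted maximum likelihood (Patterson and Thompson, 1971), they cancel the location by differencing and the scale by taking ratios. For independent replicates, the resulting likelihood is explicit.

Daily environmental fields are not independent, and temporal dependence couples all the latent variables in one integral. Space-time mixtures have therefore been fitted by Markov chain Monte Carlo (Morris et al., 2017) or by neural estimators (Dell'Oro and Gaetan, 2025), with a parametric model for the latent process. In their conclusions, Dell'Oro et al. (2026) observe that differencing still works for space-time location mixtures. They leave the scale and location-scale cases open, because the transformed data no longer have an explicit likelihood. They also note the difficulty of specifying the latent process.

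Leaving that process unspecified gives an incidental parameter problem (Neyman and Scott, 1948). For independent replicates, Tyler (1987) showed that reducing $d$-dimensional Gaussian vectors to their directions loses a fraction $2/(d+2)$ of the information on shape. Sartori (2003) studied modified profile likelihoods for many independent strata, and Moreira (2009) used invariant likelihoods in panel and instrumental variable models. Dependent Gaussian directions have been used as a model for circular data (Wang and Gelfand, 2014). We know of no general result on the information in such directions, or on the cost of computing their likelihood.

This paper answers three questions. The first is whether the restricted likelihood can be computed (Section 4.2). For ratios, even a crude approximation is NP-hard in the worst case. For directions, which differ from ratios by one sign per time, a concave maximisation gives an approximation with a universal error bound.

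The second is how much information the unknown scales cost (Section 4.3). We give a finite-sample bound for every covariance matrix and show that its order cannot be improved. For separable covariances we identify the quantity that governs the loss. For an autoregression of order $q$ this quantity is at most $q+1$, however strong the temporal correlation.

The third is whether the resulting estimator is optimal (Section 4.4). Under conditions on a Gaussian family alone, it attains the Gaussian information bound as the number of sites grows. The number of times may grow almost exponentially in the number of sites. Proofs are in the appendices.

## 2. Notation and definitions

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product. Matrices of size $nd$ are divided into $n\times n$ blocks of size $d$. For $a\in\mathbb R^n$, let $D_a=\operatorname{diag}(a)\otimes I_d$.

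### 2.1 Two coefficients of temporal dependence

For a positive definite $\Sigma$ of size $nd$, let $\kappa(\Sigma)$ be the smallest number such that
$$\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{nn})\preceq\kappa(\Sigma)\,\Sigma .$$
Then $\kappa\ge1$, with equality for independent blocks. The definition bounds $\Sigma$ from below only, so a bounded $\kappa$ is compatible with long memory.

We call $\Sigma$ *separable* if $\Sigma=B\otimes C$, with temporal factor $B$ of size $n$. In that case, let $\Lambda(B)$ be the smallest number such that
$$(B\circ B^{-1})^{-1}\circ B\preceq\Lambda(B)\,B .$$

### 2.2 Inequalities

We use two results that can be found in Brascamp and Lieb (1976).

- *Brascamp–Lieb inequality.* If $r$ has density proportional to $e^{-\Phi}$ on an open convex set and $\nabla^2\Phi\succ0$, then $\operatorname{Var}F(r)\le E[\nabla F^\top(\nabla^2\Phi)^{-1}\nabla F]$.
- *Prékopa–Leindler inequality.* If $0<s<1$ and nonnegative functions satisfy $f((1-s)x+sy)\ge f_0(x)^{1-s}f_1(y)^s$ for all $x,y$, then $\int f\ge(\int f_0)^{1-s}(\int f_1)^s$.

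For a standard Gaussian vector $\xi$ and any square matrix $T$, we also use $\operatorname{Var}(\xi^\top T\xi)\le2\|T\|_F^2$.

## 3. Space-time Gaussian location-scale mixtures

### 3.1 Model definition

At sites $\mathbf s_1,\dots,\mathbf s_m$ and times $t=1,\dots,n$ we observe
$$X(\mathbf s,t)=S_t+R_t\,W(\mathbf s,t),\tag{1}$$
where $W$ is a centred Gaussian process with covariance parameter $\theta$. We assume only that $R_t>0$. The sequences $(S_t)$ and $(R_t)$ may be heavy-tailed, nonstationary, and dependent on each other and on $W$.

Let $X_t,W_t\in\mathbb R^m$ collect the values at time $t$. Let $A$ be the matrix of differences from the first site, and put $d=m-1$. For scale mixtures, where $S_t=0$, take $A=I_m$ and $d=m$ instead. We assume $d\ge2$.

Set $V_t=AW_t$, and assume that the covariance $\Sigma=\Sigma_\theta$ of $V=(V_1,\dots,V_n)$ is positive definite. The *directions*
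$$Z_t=\frac{AX_t}{|AX_t|}=\frac{V_t}{|V_t|}$$
are functions of $W$ alone. Their law is unchanged when $\Sigma$ is replaced by $D_a\Sigma D_a$ with all $a_t>0$. The *ratios* of Dell'Oro et al. (2026) divide $AX_t$ by its first coordinate, and so determine $Z_t$ only up to sign.

### 3.2 Examples

The following bounds hold for all $n$ and all configurations of sites. Spectral densities are normalised to have mean one.

| Covariance of $W$ | Bound |
|---|---|
| Independent replicates | $\kappa=1$ |
| Separable, with temporal spectral density $f$, possibly unbounded | $\kappa\le1/\inf f$ |
| Separable, stationary AR(1) with coefficient $\alpha\ge0$ | $\kappa\le(1+\alpha)/(1-\alpha)$ |
| Sum of independent components, not necessarily separable | $\kappa\le$ the largest $\kappa$ of a component |
| Separable, AR($q$) with arbitrary time-varying coefficients | $\Lambda\le q+1$ |

The bounds on $\kappa$ follow directly from its definition. The last line is part of Theorem 3, and includes random walks.

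## 4. Inference

### 4.1 The restricted likelihood

Write $V_t=r_tZ_t$ with $r_t>0$. Define the positive definite matrix $Q$ of size $n$ by $Q_{st}=Z_s^\top(\Sigma^{-1})_{st}Z_t$, and put
$$\Phi(r)=\tfrac12r^\top Qr-(d-1)\sum_t\log r_t,\qquad \mathcal K(Q)=\int_{(0,\infty)^n}e^{-\Phi(r)}\,dr .$$
In polar coordinates, the log-likelihood of $Z=(Z_1,\dots,Z_n)$ is
$$\ell=-\tfrac12\log\det(2\pi\Sigma)+\log\mathcal K(Q).\tag{2}$$
Given $Z$, the radii $r$ have the log-concave density $e^{-\Phi}/\mathcal K(Q)$. For independent replicates $Q$ is diagonal, and (2) is the restricted log-likelihood of Dell'Oro et al. (2026), up to a constant.

The following instance of the Hunt–Stein principle shows that nothing beyond $Z$ can be relied on when the latent law is unknown.

**Proposition 1.** *There is a sequence of laws for $(S_t,R_t)$, i.i.d. over $t$ and independent of $W$, along which the law of $X$ can be simulated from $Z$ without knowing $\theta$, with total variation error tending to zero for every $\theta$. Hence, for bounded losses and finite parameter sets, the minimax risk in (1) with unknown latent law equals the minimax risk based on $Z$.*

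### 4.2 Computation

Define
$$\mathcal A(r)=-\Phi(r)-\tfrac12\log\det\frac{Q+(d-1)\operatorname{diag}(r_t^{-2})}{2\pi},\qquad \tilde\ell=-\tfrac12\log\det(2\pi\Sigma)+\max_{r>0}\mathcal A(r).\tag{3}$$
This is Laplace's formula, maximised over the point of expansion. The maximisation makes the approximation convex in $Q$, which is needed for Theorem 4. Like $\ell$, the function $\tilde\ell$ is invariant under $\Sigma\mapsto D_a\Sigma D_a$.

**Theorem 1.**

*(a) The function $\mathcal A$ is concave in $r$, and its maximum is convex in $Q$. If $d\ge50$, then for every $n$, every $\Sigma$ and all data,*
$$|\ell-\tilde\ell|\le 2n/d .$$

*(b) There are absolute constants $c>0$ and $d_0$ such that, for each fixed $d\ge d_0$, it is NP-hard to compute the log-likelihood of the ratios within an additive error $cnd$. This holds even for separable $\Sigma$ with $\kappa(\Sigma)\le2$.*

Part (b) concerns the worst case over temporal covariances, which need not be stationary. The difficulty comes from the sum over the $2^n$ discarded signs. When the exact value of (2) is wanted, randomised algorithms for log-concave integrals apply (Lovász and Vempala, 2006).

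### 4.3 Loss of information

Let $\mathcal I(\dot\Sigma)$ be the Fisher information of $Z$ for a symmetric perturbation $\dot\Sigma$ of $\Sigma$. We compare it with
$$J(\dot\Sigma)=\min_{a\in\mathbb R^n}\tfrac12\big\|\Sigma^{-1/2}(\dot\Sigma-D_a\Sigma-\Sigma D_a)\Sigma^{-1/2}\big\|_F^2 .$$
This is the efficient information in $AX_1,\dots,AX_n$ when the $R_t$ are unknown constants, so that these vectors are Gaussian.

If $\operatorname{tr}(\Sigma^{-1}\dot\Sigma)_{tt}$ does not depend on $t$, the minimising $a$ is constant. Then $J$ is also the information available to someone who knows all the $R_t$ up to a common factor. This is the case for the spatial parameters of any separable model.

We always have $\mathcal I\le J$, and we define
$$\operatorname{loss}(\Sigma)=\sup_{\dot\Sigma:\,J(\dot\Sigma)>0}\Big\{1-\frac{\mathcal I(\dot\Sigma)}{J(\dot\Sigma)}\Big\}.$$
An upper bound on this quantity applies to every parameter of every smooth model through $\Sigma$.

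**Theorem 2.** *For every $n$ and every $\Sigma$,*
$$\operatorname{loss}(\Sigma)\le\frac{4\kappa(\Sigma)}{d-1}.$$
*Conversely, for every $k>1$,*
$$\sup\{\operatorname{loss}(\Sigma):n\ge1,\ \kappa(\Sigma)\le k\}\ \ge\ 1-\Big(1+\frac k{2d}\Big)^{-2}.$$

The worst-case loss therefore tends to zero if and only if $k/d\to0$, and it tends to one if $k/d\to\infty$. As an illustration, take the $491$ sites analysed by Dell'Oro et al. (2026) and suppose a separable AR(1) with coefficient $0.7$. The loss is then below $4.7\%$, whatever the length of the record and the spatial covariance.

Frequent sampling in time makes $\kappa$ large, but this need not cause a large loss.

**Theorem 3.** *Let $\Sigma=B\otimes C$ and $\Lambda=\Lambda(B)$. Then $1\le\Lambda\le\kappa(\Sigma)$ and*
$$\frac{\Lambda}{4(d+\Lambda+3)}\ \le\ \operatorname{loss}(\Sigma)\ \le\ \frac{8\Lambda}{d}+2\sqrt{3n}\,e^{-d/(48\Lambda)} .$$
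*If $B^{-1}=L^\top L$ for a square matrix $L$ with at most $q+1$ nonzero entries in each row, as for any autoregression of order $q$, then $\Lambda\le q+1$.*

In particular, the loss is of exact order $\Lambda/d$ whenever $\Lambda\log(2n)=o(d)$. For autoregressions of fixed order with $\log(2n)=o(m)$, it is of order $1/m$ uniformly in the coefficients, as it is for independent replicates.

### 4.4 Estimation of $\theta$

Let $\hat\theta$ and $\tilde\theta$ be global maximisers of $\ell$ and $\tilde\ell$ over a compact box $\Theta\subset\mathbb R^p$, whose interior contains the true value $\theta_0$.

> **Algorithm 1** (integration-free estimation).
> 1. Compute the directions $Z_t$.
> 2. For the current $\theta$, form $Q$ and maximise the concave function $\mathcal A$.
> 3. Evaluate $\tilde\ell(\theta)$ from (3).
> 4. Repeat steps 2 and 3 to maximise over $\theta$.

We consider a sequence of problems in which $p$, $\Theta$ and $\theta_0$ are fixed, while $n$, $d$ and the family $\Sigma_\theta$ may vary. Put $\Sigma_0=\Sigma_{\theta_0}$.

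Among the matrices $D_a^{-1}\Sigma_\theta D_a^{-1}$, choose the one that minimises the Kullback–Leibler divergence of $N(0,\Sigma_0)$ from the corresponding Gaussian law, and call it $\Sigma^*_\theta$. This divergence is strictly convex in $a$. Its minimiser is characterised by
$$\operatorname{tr}\{(\Sigma_\theta^*)^{-1}\Sigma_0\}_{tt}=d,\qquad t=1,\dots,n.\tag{4}$$
Replacing $\Sigma_\theta$ by $\Sigma_\theta^*$ changes neither $\ell$ nor $\tilde\ell$, and serves only in the analysis. Let
$$P_\theta=\Sigma_0^{1/2}(\Sigma_\theta^*)^{-1}\Sigma_0^{1/2},\qquad J_{ij}=\tfrac12\operatorname{tr}(\partial_iP_{\theta_0}\,\partial_jP_{\theta_0}).$$
By (4), $J$ is the matrix of the efficient information of Section 4.3.

We assume that $P_\theta$ is twice continuously differentiable. We also assume the following, for a fixed $\beta\ge2$, all $\theta\in\Theta$, all $i,j$ and all directions $u\in\mathbb R^p$.

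- **(A1)** The norms $\|P_\theta^{-1}\|$, $\|\partial_iP_\theta\|$ and $\|\partial_i\partial_jP_\theta\|$ are at most $\beta$.
- **(A2)** The norms $\|\partial_uP_\theta\|_F$ and $\|\partial_j\partial_uP_\theta\|_F$ are at most $\beta|J^{1/2}u|$.
- **(A3)** $\|P_\theta-I\|_F\ge\beta^{-1}|J^{1/2}(\theta-\theta_0)|$.
- **(A4)** $\lambda_{\min}(J)\to\infty$.

These are conditions of smoothness and identifiability of the kind used for Gaussian likelihoods (Mardia and Marshall, 1984; Bachoc, 2014). They allow different parameters to have different rates.

**Theorem 4.** *Let $\nu=\kappa(\Sigma_0)$, or let $\nu=\Lambda(B)$ if $\Sigma_0=B\otimes C$. Assume (A1)–(A4) and $\nu\log(2n)=o(d)$.*

*(a) Whatever the latent processes,*
$$J^{1/2}(\hat\theta-\theta_0)\Rightarrow N(0,I_p),\qquad 2\{\ell(\hat\theta)-\ell(\theta_0)\}\Rightarrow\chi^2_p .$$

*(b) For any estimators $T$ based on $X$ and any bounded, continuous, bowl-shaped loss $w$,*
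$$\lim_{b\to\infty}\liminf\ \sup E\,w\{J^{1/2}(T-\theta)\}\ \ge\ E\,w\{N(0,I_p)\}.$$
*The supremum is over $|J^{1/2}(\theta-\theta_0)|\le b$ and over latent laws. Equality holds for $\hat\theta$.*

*(c) If also $n\nu=o(d^2)$ and $n^2=o\{d^2\lambda_{\min}(J)\}$, the same conclusions hold for $\tilde\theta$ and $\tilde\ell$.*

The second condition in (c) follows from the first when $\lambda_{\min}(J)$ is at least of order $n$.

Appendix C.4 verifies (A1)–(A3) for a separable model with an unknown stationary AR(1) coefficient, given that the spatial family satisfies them for one replicate. Condition (A1) makes the covariances comparable across $\Theta$. For a smoothness parameter under infill sampling, or an unknown long-memory parameter, $\Theta$ must therefore parametrise a shrinking neighbourhood. We do not verify the conditions in those cases.

### 4.5 Confidence regions and the latent variables

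Theorem 4 gives likelihood ratio regions for $\theta$ with no bootstrap and no model for $(S_t,R_t)$.

The latent process can be examined afterwards. At the true parameter, $\hat R_t^2=(AX_t)^\top\Sigma_{tt}^{-1}AX_t/d$ satisfies $\hat R_t^2/R_t^2\sim\chi_d^2/d$. If $W$ and $(S_t,R_t)$ are stationary and independent, the spatial average has the same marginal law as with independent replicates. The second step of Dell'Oro et al. (2026) can then be run unchanged, although we do not study its properties.

## 5. Conclusions

The restricted likelihood approach extends to space-time scale and location-scale mixtures once ratios are replaced by directions. The unobserved radii then have a log-concave conditional law. This property gives the approximation, the information bounds and the asymptotic theory. Apart from the separable results, the proofs never use the interpretation of $t$ as time. It may index any partition of the observations into cells of equal size, each with its own location and scale.

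We have not treated censoring, or copula models whose marginal transformation depends on the latent law. The upper bound of Theorem 2 is uninformative when $d\le4\kappa+1$. The range of $n$ in Theorem 4(c) may not be sharp, since for independent strata modified profile likelihoods allow $n=o(m^3)$ (Sartori, 2003).

## Appendix A. The restricted likelihood and its computation

### A.1 Proof of Proposition 1

Take $\log R_t$ uniform on $[-b,b]$ and $S_t$ uniform on $[-e^{2b},e^{2b}]$, all independent. The vector $X_t$ is in one-to-one correspondence with $Z_t$ together with the pair
$$(\log|AX_t|,\ X_{t1})=(\log R_t+\log|V_t|,\ S_t+R_tW_{t1}).$$
Given $W$, these pairs are independent. The total variation distance between the law of each and the law of $(\log R_t,S_t)$ is at most
$$\frac{\big|\log|V_t|\big|}{2b}+\frac{|W_{t1}|e^{-b}}2 .$$
Replace the pairs by independent copies of $(\log R_t,S_t)$. By bounded convergence, the total variation error tends to zero as $b\to\infty$. For scale mixtures, omit the second coordinate. ∎

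### A.2 Proof of Theorem 1(a)

Put $a=d-1$.

*Convexity and concavity.* For fixed $r$, $\mathcal A(r)$ is convex in $Q$, and hence so is its maximum. Up to a constant, $\mathcal A(r)$ is the maximum of
$$-\tfrac12r^\top Qr-\tfrac12\operatorname{tr}(L^\top QL)+\log\det L-a\sum_t\Big(\frac{|L_t|^2}{2r_t^2}-\log r_t\Big)$$
over lower triangular $L$ with positive diagonal and rows $L_t$. This parametrisation follows Challis and Barber (2013).

The maximiser has $LL^\top=\{Q+a\operatorname{diag}(r_t^{-2})\}^{-1}$, so it satisfies $|L_t|\le r_t$. The second differential of $(r,l)\mapsto|l|^2/(2r^2)-\log r$ is
$$r^{-2}\big\{|\dot l-2l\dot r/r|^2+\dot r^2(1-|l|^2/r^2)\big\},$$
which is nonnegative on the convex set $|l|\le r$. Partial maximisation preserves concavity, so $\mathcal A$ is concave.

*Lower bound.* Fix $r>0$, let $M=\operatorname{diag}(r)Q\operatorname{diag}(r)$, and write the integration variables as $r_t(1+y_t)$. Restrict the integral to $\max_t|y_t|\le1/2$. With $y\sim N\{0,(M+aI)^{-1}\}$ and a linear function $\lambda$, this gives
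$$\mathcal K(Q)\ge e^{\mathcal A(r)}E\Big[\exp\Big(\lambda(y)+a\sum_t\{\log(1+y_t)-y_t+y_t^2/2\}\Big)\mathbf 1_{\{\max|y_t|\le1/2\}}\Big].$$
The even part of each summand is $\{\log(1-y_t^2)+y_t^2\}/2\ge-y_t^4/3$. The odd part of the exponent can be dropped, by symmetry and $\cosh\ge1$. The expectation is thus at least $E\prod_t\chi(y_t)$, where $\chi(y)=e^{-ay^4/3}\mathbf 1_{\{|y|\le1/2\}}$.

Šidák's (1967) inequality states that $P(\bigcap_t\{|y_t|\le c_t\})\ge\prod_tP(|y_t|\le c_t)$ for centred Gaussian vectors. Integrating over level sets gives $E\prod_t\chi(y_t)\ge\prod_tE\chi(y_t)$.

Since $a\ge48$, we have $\chi(y)\ge1-ay^4/3$ for all $y$. Since $\operatorname{Var}y_t\le1/a$, it follows that $E\chi(y_t)\ge1-1/a$. Therefore $\log\mathcal K(Q)\ge\mathcal A(r)-n/(d-2)$ for every $r$.

*Upper bound.* The Fourier argument below is modelled on Barvinok and Rudelson (2024). Let $r$ maximise $d\sum_t\log r_t-r^\top Qr/2$, so that $M\mathbf 1=d\mathbf 1$. With independent $x_t\sim\operatorname{Gamma}(d,d)$,
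$$\mathcal K(Q)=e^{-\Phi(r)}\Big(\prod_tr_t\Big)\{\Gamma(d)e^dd^{-d}\}^n\,E\,e^{-(x-\mathbf 1)^\top M(x-\mathbf 1)/2}.$$
The last expectation equals $E\,e^{i\zeta^\top(x-\mathbf 1)}$ for an independent $\zeta\sim N(0,M)$. The characteristic function of $x_t$ at $\zeta_t$ has modulus
$$(1+\zeta_t^2/d^2)^{-d/2}=E\,e^{-\tau_t\zeta_t^2/(2d)},\qquad\tau_t\sim\operatorname{Gamma}(d/2,d/2).$$
With independent $\tau_t$, the expectation is thus at most $E\det\{I+\operatorname{diag}(\tau)M/d\}^{-1/2}$.

Expand this determinant in principal minors. It equals $\det(I+M/d)$ times a convex combination of products of distinct $\tau_t$. Jensen's inequality and $E\tau_t^{-1/2}\le\{d/(d-2)\}^{1/2}$ then bound the expectation by $\det(I+M/d)^{-1/2}e^{n/(d-2)}$.

Finally, $\Gamma(d)e^dd^{-d}\le(2\pi/d)^{1/2}e^{1/(12d)}$ and $d\ge a$. Hence
$$\log\mathcal K(Q)\le\mathcal A(r)+\frac n{d-2}+\frac n{12d}\le\mathcal A(r)+\frac{2n}d.\qquad∎$$

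### A.3 Proof of Theorem 1(b)

Maximum cut is APX-hard on graphs of maximum degree three (Alimonti and Kann, 2000). So for some $\epsilon_0>0$, it is NP-hard to approximate the maximum cut of such a graph on $n$ vertices within $\epsilon_0n$.

Let $T$ be the adjacency matrix and $e$ the number of edges. Fix a rational $\tau\in(0,1/9]$ and take $\Sigma^{-1}=(I+\tau T)\otimes I_d$. Then $\kappa\le(1+3\tau)/(1-3\tau)\le2$. At the point where all ratios vanish, their density is
$$\det(2\pi\Sigma)^{-1/2}\int_{\mathbb R^n}\prod_t|r_t|^{d-1}e^{-r^\top(I+\tau T)r/2}\,dr .$$
Up to a factor computable in polynomial time, this equals
$$\Pi=\sum_{\sigma\in\{\pm1\}^n}E\,e^{-\tau r^\top T_\sigma r/2},\qquad T_\sigma=\operatorname{diag}(\sigma)\,T\operatorname{diag}(\sigma),$$
where the $r_t$ are independent $\chi_d$ variables. Their mean $\mu$ satisfies $\mu^2\ge d/2$.

We have $-\sigma^\top T\sigma/2=2\operatorname{cut}(\sigma)-e$. By Jensen's inequality, each term of $\Pi$ is at least $\exp[\tau\mu^2\{2\operatorname{cut}(\sigma)-e\}]$.

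For an upper bound put $y=r-\mu\mathbf 1$. Then
$$-\tfrac\tau2r^\top T_\sigma r\le\tau\mu^2\{2\operatorname{cut}(\sigma)-e\}+\sum_t(u_ty_t+y_t^2/4),\qquad|u_t|\le3\tau\mu .$$
Gaussian concentration gives $Ee^{uy_t}\le e^{u^2/2}$ for all $u$. Averaging this over a Gaussian shift of $u$ with variance $1/2$ gives $Ee^{uy_t+y_t^2/4}\le\sqrt2\,e^{u^2}$. Consequently
$$0\le\log\Pi-\tau\mu^2(2\,\text{maxcut}-e)\le n(9\tau^2\mu^2+2).$$
An approximation of $\log\Pi$ within $cnd$ thus gives the maximum cut within $n\{c/\tau+9\tau/2+2/(\tau d)\}$. This is less than $\epsilon_0n$ if we first choose $\tau$ small, and then $c$ small and $d_0$ large. ∎

## Appendix B. Loss of information

### B.1 A conditional variance

Let $\xi=\Sigma^{-1/2}V$ and $N_x=\Sigma^{-1/2}D_x\Sigma^{1/2}$, and write $N_t=N_{e_t}$. Then $\sum_tN_t=I$ and $\sum_tN_tN_t^\top\preceq\kappa I$.

Let $\mathcal H$ be the space of symmetric matrices $H$ with $\operatorname{tr}(N_t^\top H)=0$ for all $t$. For $H\in\mathcal H$, define the centred variables
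$$F_H=\tfrac12\xi^\top H\xi,\qquad g_t(H)=(N_t\xi)^\top H\xi=r_t\,\partial_{r_t}F_H .$$
Let $M$ be the Gram matrix of $N_1\xi,\dots,N_n\xi$, so that $M=\operatorname{diag}(r)Q\operatorname{diag}(r)$.

The score of $Z$ is the conditional expectation of the Gaussian score. It vanishes for $\dot\Sigma=D_a\Sigma+\Sigma D_a$, whose whitened form is $N_a+N_a^\top$. Let $H$ be the orthogonal projection of $\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ on $\mathcal H$. Then
$$J=\operatorname{Var}F_H=\tfrac12\|H\|_F^2,\qquad\mathcal I=\operatorname{Var}E(F_H\mid Z).$$
The Brascamp–Lieb inequality, applied given $Z$, yields
$$J-\mathcal I=E\operatorname{Var}(F_H\mid Z)\le E\,g^\top\{M+(d-1)I\}^{-1}g .\tag{5}$$

### B.2 Proof of Theorem 2

Since the $g_t$ are centred,
$$E|g(H)|^2\le2\sum_t\|N_t^\top H\|_F^2\le2\kappa\|H\|_F^2=4\kappa J.\tag{6}$$
Dropping $M$ in (5) proves the upper bound.

For the converse, take $\Sigma=\{I-(1-\gamma)\mathbf 1\mathbf 1^\top/n\}\otimes I_d$ at $\gamma=1/k$, with parameter $\log\gamma$. Then $\kappa\le k$. By permutation symmetry the minimising $a$ in the definition of $J$ is constant, so $J=(d/2)(1-1/n)$.

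Work under the reference law $V\sim N(0,I)$, and put $U=n^{-1/2}\sum_tV_t$. The likelihood ratio of $V$ is $w(U)$, where $w$ is the ratio of the $N(0,\gamma I_d)$ and $N(0,I_d)$ densities. With a dot denoting the derivative in $\log\gamma$,
$$\mathcal I=E\,\frac{E\{\dot w(U)\mid Z\}^2}{E\{w(U)\mid Z\}} .$$
As $\gamma<1$, the functions $w$ and $\dot w$ are bounded and Lipschitz. By Cauchy–Schwarz, the integrand is at most $\sup\dot w^2/w<\infty$.

Let $\mu=E\chi_d$, $s^2=1-\mu^2/d$ and $Y=\mu n^{-1/2}\sum_tZ_t$. Then $Y\Rightarrow N\{0,(1-s^2)I_d\}$. Since $n^{-1}\sum_tZ_tZ_t^\top\to I_d/d$, Lindeberg's theorem shows that the conditional law of $U-Y$ given $Z$ tends almost surely to $N(0,s^2I_d)$.

By bounded convergence, $\mathcal I$ tends to the information carried by $Y$ in the limiting Gaussian pair tilted by $w(U)$. In that pair, $Y/(1-s^2)$ equals $U$ plus independent noise with variance $\sigma^2=d/\mu^2-1$ per coordinate, and $U\sim N(0,\gamma I_d)$. Hence
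$$\mathcal I/J\to(1+k\sigma^2)^{-2}.$$
The inequality $\Gamma(x+1)^2\ge(x+\frac14)\Gamma(x+\frac12)^2$ (Watson, 1959), at $x=d/2$, gives $\sigma^2\ge1/(2d)$. ∎

### B.3 Proof of Theorem 3

Let $L$ be any square matrix with $L^\top L=B^{-1}$. We whiten by $L\otimes C^{-1/2}$, which differs from $\Sigma^{-1/2}$ by an orthogonal map. View $\xi$ as an $n\times d$ matrix with independent standard Gaussian columns $\xi_j$.

Let $G_1,\dots,G_n$ be a Frobenius-orthonormal basis of $\mathcal N=\{L\operatorname{diag}(x)L^{-1}:x\in\mathbb R^n\}$. The matrices $G_k\otimes I_d$ span the same space as the $N_t$.

*Bounds on $\Lambda$.* The matrices $Le_te_t^\top L^{-1}$ have Gram matrix $B\circ B^{-1}$. Therefore
$$\sum_kG_kG_k^\top=L\{(B\circ B^{-1})^{-1}\circ B\}L^\top .$$
This matrix has norm $\Lambda$ and trace $n$, so $\Lambda\ge1$.

For $G=L\operatorname{diag}(x)L^{-1}$ we have $\|G\|_F^2\ge\operatorname{tr}G^2=|x|^2$. This is Fiedler's inequality $B\circ B^{-1}\succeq I$. The Schur product theorem then gives $\Lambda\le\kappa$.

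If the rows of $L$ have at most $q+1$ nonzero entries, then row $t$ of every element of $\mathcal N$ lies in a fixed space $\mathcal V_t$ of dimension at most $q+1$. Enlarge $\mathcal N$ to all matrices with this property. The sum $\sum_kG_kG_k^\top$ does not depend on the orthonormal basis and can only increase. It becomes $\operatorname{diag}(\dim\mathcal V_t)$, so $\Lambda\le q+1$.

*Upper bound.* Define $g'$ and $M'$ as $g$ and $M$, with $G_k\otimes I_d$ in place of $N_t$. Then $g^\top M^{-1}g=g'^\top M'^{-1}g'$. This is the squared length of a projection of $H\xi$, so it is at most $|H\xi|^2$. As in (6),
$$E|g'(H)|^2\le2\Lambda\|H\|_F^2.\tag{7}$$

We have $M'=\sum_{j=1}^dY_j$, where $Y_j$ is the Gram matrix of $G_1\xi_j,\dots,G_n\xi_j$. The $Y_j$ are independent and $EY_j=I$. With $G_x=\sum_kx_kG_k$,
$$x^\top E(Y_j^2)\,x\le|x|^2+2\sum_k\|G_k^\top G_x\|_F^2\le3\Lambda|x|^2 .$$
Since $Y_j\succeq0$, it follows that $Ee^{-sY_j}\preceq\exp(-s+3\Lambda s^2/2)\,I$ for $s>0$.

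The matrix Laplace transform bound (Tropp, 2012) states that
$$P\{\lambda_{\min}(M')\le x\}\le e^{sx}\operatorname{tr}\exp\Big(\sum_j\log Ee^{-sY_j}\Big).$$
With $s=1/(6\Lambda)$, the event $\mathcal E=\{M'\succeq(d/2)I\}$ therefore satisfies
$$P(\mathcal E^c)\le n\,e^{-d/(24\Lambda)}.\tag{8}$$
By (5), $J-\mathcal I\le(2/d)E|g'|^2+E(|H\xi|^2\mathbf 1_{\mathcal E^c})$. Now use (7), (8), Cauchy–Schwarz and $E|H\xi|^4\le3\|H\|_F^4$.

*Lower bound.* Let $u$ be a unit eigenvector of $\sum_kG_kG_k^\top$ with eigenvalue $\Lambda$. Take $F=(u^\top\xi_1)(u^\top\xi_2)$. This is $F_H$ for an $H\in\mathcal H$, and $J=1$. Define
$$\gamma_k=(u^\top\xi_2)(u^\top G_k\xi_1),\qquad v=\sum_k\gamma_kG_k\xi,\qquad\delta=\langle\xi,v\rangle-\operatorname{div}v .$$
In polar coordinates, the vector field $v$ has the form $\sum_tc_tr_t\partial_{r_t}$ with $c_t$ polynomial in $\xi$. Thus $\delta=-e^{\Phi}\sum_t\partial_{r_t}(c_tr_te^{-\Phi})$, and $E(\delta\mid Z)=0$. Gaussian integration by parts gives
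$$E(F\delta)=E\langle v,\nabla F\rangle=\sum_k\{|G_k^\top u|^2+(u^\top G_ku)^2\}\ge\Lambda .$$

We bound $E|v|^2$ column by column. Each column $j\ge3$ contributes $\Lambda$, and column $2$ contributes at most $3\Lambda$. Column $1$ contributes $E|\sum_k(u^\top G_k\xi_1)G_k\xi_1|^2$. The vector inside has mean $\Lambda u$ and total variance at most $2\Lambda$. Hence $E|v|^2\le\Lambda(d+\Lambda+3)$.

Since $v$ is a polynomial of degree three, $E\delta^2\le E|v|^2+E\|\nabla v\|_F^2\le4E|v|^2$. By Cauchy–Schwarz,
$$E\operatorname{Var}(F\mid Z)\ge\frac{\{E(F\delta)\}^2}{E\delta^2}\ge\frac{\Lambda}{4(d+\Lambda+3)}.\qquad∎$$

## Appendix C. Asymptotic theory

We use the notation of Appendix B at $\Sigma=\Sigma_0$. Constants depend only on $p$, $\Theta$ and $\beta$.

### C.1 A bound on the whole likelihood

For $H\in\mathcal H$ with $H\prec I$, define
$$\psi(H)=\log E(e^{F_H}\mid Z),\qquad\bar F_H=E(F_H\mid Z).$$
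Thus $\psi(H)$ is the change in $\log\mathcal K(Q)$ when the whitened precision matrix changes from $I$ to $I-H$. Let
$$\Omega(H)=\sup_{x\in(-1,\infty)^n}\Big[x^\top g(H)-\tfrac12(N_x\xi)^\top(I-H)N_x\xi-(d-1)\sum_t\{x_t-\log(1+x_t)\}\Big].$$
Dropping the last term, or else the quadratic term, gives
$$\Omega(H)\le\tfrac\beta2\,g^\top M^{-1}g\le\tfrac\beta2|H\xi|^2\qquad\text{if }I-H\succeq I/\beta,\tag{9}$$
$$\Omega(H)\le|g|^2/(d-1)\qquad\text{if }\max_t|g_t|\le(d-1)/2 .\tag{10}$$
For (10) we used $-z-\log(1-z)\le z^2$ when $|z|\le1/2$.

**Lemma 1.** $\ 0\le\psi(H)-\bar F_H\le E\{\Omega(H)\mid Z\}$.

*Proof.* The first inequality is Jensen's. The second uses an argument of Bobkov and Ledoux (2000); see also Cordero-Erausquin and Klartag (2015).

Fix $Z$, put $\Phi_1=\Phi-F_H$, and let
$$\Psi(r)=\sup_{y>0}\{\Phi(r)+\nabla\Phi(r)^\top(y-r)-\Phi_1(y)\}.$$
The substitution $y_t=r_t(1+x_t)$ shows that $\Psi=F_H+\Omega(H)$.

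If $r=(1-s)y_0+sy_1$, convexity of $\Phi$ gives
$$(1-s)\Phi(y_0)+s\Phi_1(y_1)\ge\Phi(r)-s\Psi(r).$$
The Prékopa–Leindler inequality then yields $\psi(H)\le s^{-1}\log E(e^{s\Psi}\mid Z)$. As in (9), $|\Psi|$ is bounded by a multiple of $|r|^2$, so we may let $s\downarrow0$. ∎

### C.2 Proof of Theorem 4(a) and (b)

Write $h=J^{1/2}(\theta-\theta_0)$, $u_k=J^{-1/2}e_k$, $H_\theta=I-P_\theta$ and $\epsilon=\nu/d$. By (4), $H_\theta$ and its derivatives belong to $\mathcal H$. Moreover,
$$\ell(\theta)-\ell(\theta_0)=\tfrac12\log\det(I-H_\theta)+\psi(H_\theta).\tag{11}$$

*Step 1: uniformity in $\theta$.* Let $G(H)$ be a vector of polynomials of degree at most two in $\xi$. Suppose that it is linear in $H\in\mathcal H$ and that $E|G(H)|^2\le\sigma^2\|H\|_F^2$.

By (A2) and the equivalence of moments of Gaussian polynomials, $G(\partial_{u_k}H_\theta)$ and its $\theta$-derivatives have $L^{4p}$ norms $O(\sigma)$. Morrey's inequality bounds the Hölder norm of exponent $3/4$ on $\Theta$ by the $W^{1,4p}$ norm. Integrating along the segment from $\theta_0$ to $\theta$, we obtain a variable $\Xi_G$ with $L^4$ norm $O(\sigma)$ such that, for all $\theta$,
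$$|G(H_\theta)|\le\Xi_G|h|,\qquad\Big|G(H_\theta)-\sum_kh_kG(\partial_{u_k}H_{\theta_0})\Big|\le\Xi_G\,|h|\,|\theta-\theta_0|^{3/4}.\tag{12}$$
This applies to $F_H$ and $H\xi$ with $\sigma=1$. By (6) and (7), it applies with $\sigma^2=2\nu$ to $g$ when $\nu=\kappa$, and to $g'$ when $\nu=\Lambda$.

*Step 2: a likely event.* If $\nu=\Lambda$, let $\mathcal E$ be the event in (8). If $\nu=\kappa$, let
$$\mathcal E=\Big\{\max_t\sup_\theta|\nabla_\theta\, g_t(H_\theta)|\le\frac{d-1}{2\operatorname{diam}\Theta}\Big\}.$$
By (A1), the first and second derivatives of $g_t(H_\theta)$ are centred quadratic forms whose matrices have rank at most $d$ and norm at most $\beta\sqrt\kappa$. Their $L^q$ norms are therefore $O\{\sqrt\kappa(\sqrt{qd}+q)\}$.

By Morrey's inequality with exponent $p+1$ and Minkowski's inequality, the same bound holds for $\sup_\theta|\nabla_\theta g_t|$, uniformly in $q\ge p+1$. Markov's inequality with $q=cd/\kappa$ and small $c$ gives $P(\mathcal E^c)\le ne^{-cd/\kappa}$.

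In both cases $P(\mathcal E^c)\le ne^{-c/\epsilon}=O(\epsilon^2)$, because $\epsilon\log(2n)\to0$.

*Step 3: the remainder.* Call a pair $(s,\theta)\in\mathbb R\times\Theta$ *admissible* if
$$I-sH_\theta\succeq I/\beta\quad\text{and}\quad|s|\,|\theta-\theta_0|\le\operatorname{diam}\Theta .$$
Every pair $(1,\theta)$ is admissible.

For admissible pairs we bound $\Omega(sH_\theta)$ as follows. On $\mathcal E$, use (10) if $\nu=\kappa$, and the first bound of (9) if $\nu=\Lambda$. On $\mathcal E^c$, use the second bound of (9). By (12), this gives $\Omega(sH_\theta)\le s^2|h|^2\,\Xi$ for a single variable $\Xi$ with
$$E\,\Xi=O\{\epsilon+P(\mathcal E^c)^{1/2}\}=O(\epsilon).$$
Lemma 1 then gives, simultaneously for all admissible pairs,
$$0\le\psi(sH_\theta)-s\bar F_{H_\theta}\le s^2|h|^2\,O_p(\epsilon).\tag{13}$$

*Step 4: expansion.* We have $\operatorname{tr}H_\theta=0$ and $\|H_\theta\|=O(|\theta-\theta_0|)$. By (A1) and (A3), the determinant term in (11) is at most $-c|h|^2$. For bounded $h$, (A4) gives $\theta\to\theta_0$, and by (A2) this term equals $-|h|^2/2+o(1)$.

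Let $\Delta_k=F_H$ for $H=\partial_{u_k}H_{\theta_0}$. The vector $\Delta$ has covariance $I_p$, and the operator norms of these matrices tend to zero. Hence $\Delta\Rightarrow N(0,I_p)$. By Theorem 2 or 3, $\bar\Delta=E(\Delta\mid Z)$ satisfies $E|\bar\Delta-\Delta|^2\to0$.

Combining (11), (12) and (13) gives
$$\ell(\theta)-\ell(\theta_0)\le-\{c-o_p(1)\}|h|^2+O_p(1)\,|h|\qquad\text{uniformly on }\Theta,\tag{14}$$
$$\ell(\theta)-\ell(\theta_0)=h^\top\bar\Delta-|h|^2/2+o_p(1)\qquad\text{uniformly for bounded }h.\tag{15}$$
By (14), $J^{1/2}(\hat\theta-\theta_0)$ is bounded in probability. By (15), it equals $\bar\Delta+o_p(1)$, and the likelihood ratio statistic equals $|\bar\Delta|^2+o_p(1)$. This proves (a).

Expansion (15) is local asymptotic normality for $Z$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives the bound in (b) for estimators based on $Z$, with suprema over finite sets of $h$. Proposition 1 transfers it to estimators based on $X$.

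By (15) and Le Cam's third lemma, $J^{1/2}(\hat\theta-\theta)\Rightarrow N(0,I_p)$ along every bounded sequence of local parameters $h$. This gives equality. ∎

### C.3 Proof of Theorem 4(c)

Define $\tilde\psi$ as $\psi$, with $\max\mathcal A$ in place of $\log\mathcal K$. By Theorem 1(a), $\tilde\psi$ is convex, $\tilde\psi(0)=0$, and $|\tilde\psi-\psi|\le4n/d$. The assumptions allow us to choose $\rho\to\infty$ with
$$n/d=o(\rho),\qquad\epsilon\rho\to0,\qquad\rho^2=o\{\lambda_{\min}(J)\}.$$

For $|h|>\rho$, we have $|\tilde\psi(H_\theta)-\psi(H_\theta)|=o(1)|h|$.

For $0<|h|\le\rho$, put $s=\rho/|h|\ge1$. Then $s|\theta-\theta_0|\to0$ uniformly, so both pairs $(\pm s,\theta)$ are eventually admissible. Convexity gives
$$-\tilde\psi(-sH_\theta)/s\le\tilde\psi(H_\theta)\le\tilde\psi(sH_\theta)/s .$$
Together with (13), this yields
$$|\tilde\psi(H_\theta)-\bar F_{H_\theta}|\le|h|\Big\{O_p(\epsilon\rho)+\frac{4n}{d\rho}\Big\}=o_p(1)\,|h| .$$
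Hence (14) and (15) hold for $\tilde\ell$, and the conclusions follow as before. ∎

### C.4 The autoregressive example

Let $n\ge2$ and $\Sigma_\theta=B_\alpha\otimes C_\varphi$, where $(B_\alpha)_{st}=\alpha^{|s-t|}$ and $|\alpha|\le\bar\alpha<1$. Assume that $C_\varphi$ satisfies (A1)–(A3) for one replicate, with information $J_\varphi$.

Then $P_\theta=P'_\alpha\otimes P''_\varphi$, where the two factors have traces $n$ and $d$. The temporal scaling $a$ solves $a_t(Ta)_t=1$, with $T=B_\alpha^{-1}\circ B_{\alpha_0}$.

The matrix $T$ is tridiagonal and uniformly strictly diagonally dominant. The equation at the largest $a_t$ bounds $a$ from above, and then each equation bounds $a_t$ from below. Differentiating gives
$$\{T+\operatorname{diag}(a_t^{-2})\}\,\dot a=-\dot Ta .$$
Diagonal dominance bounds $\dot a$, and likewise $\ddot a$, in the maximum norm. Thus $P'_\alpha$ satisfies (A1), and its derivatives have Frobenius norm $O(\sqrt n)$.

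The partial correlations between neighbouring times do not depend on $a$, and their derivatives in $\alpha$ are bounded away from zero. Hence $\|P'_\alpha-I\|_F^2\ge cn|\alpha-\alpha_0|^2$, and the temporal information $J_\alpha$ is of order $n$.

Finally, $J=\operatorname{diag}(dJ_\alpha,nJ_\varphi)$ and
$$\|P_\theta-I\|_F^2\ge d\,\|P'_\alpha-I\|_F^2+n\,\|P''_\varphi-I\|_F^2 .$$
This gives (A3), and the product rule gives (A1) and (A2). Condition (A4) holds when $d\to\infty$ and $n\lambda_{\min}(J_\varphi)\to\infty$.
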